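# Quantifying the Implicit Regularizer of Masked Diffusion: Exact Generalization on $k$-Parity from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Mirzasoleiman (2026) split the masked diffusion (MD) loss on $k$-parity into a signal term and a noise term, and interpret the second as a regularizer. Their identity holds for the population loss and gives no bound on test error. We prove a finite-sample decomposition that does. For logits of bounded degree on $n$ bits, $O(\log n)$ sequences suffice for the noise term of the empirical cross-entropy to dominate a norm of all spurious coefficients. We locate the threshold sharply. For multilinear models it is $\log_2\binom nk+O(1)$, which is information-theoretically optimal. As a consequence, a Gaussian-initialized two-layer network with activation $u^k$, trained by gradient flow without weight decay, reaches zero test error from $O(2^kk\log n)$ sequences. For fixed $k$, supervised training of the same network needs $\Omega(n/\log n)$ sequences, and $\Omega(n^k)$ if only the readout is trained. We also give polynomial-time training guarantees and show that they rely on masking rates close to one.

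## 1 Introduction

Masked diffusion language models learn to restore randomly hidden tokens (Sahoo et al., 2024; Shi et al., 2024). They tolerate many passes over a small dataset (Ni et al., 2025), which suggests that the objective itself discourages memorization. Huang and Mirzasoleiman (2026) examine this on $k$-parity. Their main theorem, the Effective Loss Decomposition, says that inputs whose masked bits cannot be inferred contribute a penalty on the model's output.

That theorem leaves open whether the penalty is present on a small dataset and whether it forces generalization. The difficulty is that a typical masked input identifies its training sequence uniquely. On such an input the empirical loss rewards memorization.

We answer both questions for models of bounded degree. Let $\theta$ be the coefficients of the logit, and let $\theta_{\rm sp}$ be the *spurious* ones, whose features miss at least one secret bit. With logarithmically many sequences, the empirical loss satisfies

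$$
L(\theta)=\underbrace{L_{\rm sig}(\theta)}_{\text{signal}}+\underbrace{R(\theta_{\rm sp})}_{\text{regularizer}},
\qquad
\lambda\|\theta_{\rm sp}\|_\infty\le R(\theta_{\rm sp})\le \ln 2+Q\|\theta_{\rm sp}\|_\infty
$$

for all $\theta$, with explicit $\lambda,Q>0$. The lower bound comes from inputs with very few visible tokens, where training sequences with opposite labels collide. The spurious coefficients therefore stay bounded, while cross-entropy drives the parity coefficients to infinity.

Our contributions are the following.

- **A Sharp Finite-Sample Decomposition.** We characterize the datasets on which the inequality above holds. On exactly these datasets, all near-minimizers of degree $k$ have zero test error. We find the threshold sample size (Theorems 4.4 and 4.5).
- **An Exponential Gain in Sample Complexity.** A dense two-layer network trained on the MD loss learns parity exactly from $O(\log n)$ sequences. Supervised training cannot, and neither can a readout trained on the squared MD loss (Theorems 4.6 and 4.7).
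- **Consequences for Mask Sampling.** Polynomially many masks suffice if the masking window reaches $t=1$. Otherwise the guarantee for near-minimizers fails until $N=\Omega((n/\log n)^k)$. With a window reaching $t=1$, Adam on a fixed ReLU layer succeeds in polynomial time (Theorems 5.1 and 5.2).

## 2 Related Work

**Masked Diffusion Language Models.** The parity setting and the two regimes are due to Huang and Mirzasoleiman (2026). Later finite-sample analyses control estimation error through the capacity of a class with bounded logits (Wu and Cai, 2026; Sheriff, 2026). Our logits are unbounded, and our sample size does not depend on the width.

**Sparse Parity.** Exhaustive search needs only $O(k\log n)$ samples, but guarantees for neural networks usually ask for many more. Kou et al. (2024) use $\tilde O(n^{k-1})$ samples with the activation $u^k$ and sign SGD. Nearly linear bounds are known for mean-field Langevin dynamics (Suzuki et al., 2023) and for SGD when $k=2$ (Glasgow, 2024). Glasgow also proves a nearly linear lower bound for rotation-invariant learners. Edelman et al. (2023) reach $O(n^2\log n)$ with sparse initialization and weight decay, and note that gradient truncation removes the factor $n^2$. Fixed kernels face dimension lower bounds of order $n^k$ (Kamath et al., 2020; Hsu, 2021). We know of no earlier logarithmic bound for unregularized gradient flow on a dense Gaussian-initialized network.

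**Dropout and Implicit Bias.** The closest earlier idea is due to Helmbold and Long (2015). They show that linear logistic regression with dropout has a unique minimizer unless some single feature is "perfect modulo ties". Their proof looks at inputs in which one feature survives. Token masking cannot isolate a higher-order feature, so we extend this argument by an induction over supports and make it quantitative. The split into bounded and divergent directions appears for general logistic regression in Ji and Telgarsky (2019). The resulting behavior resembles Valiant's (1984) elimination algorithm.

Our optimization proofs borrow three techniques: the lazy-training bootstrap (Du et al., 2019; Chizat et al., 2019), the analysis of trust-region Newton steps (Karimireddy et al., 2018), and the comparison of Adam with sign descent (Zhang et al., 2024).

## 3 Preliminaries

**Notation.** We write $\chi_T(x)=\prod_{l\in T}x_l$. The vector $x|_U$ agrees with $x$ on $U$ and carries the mask symbol $0$ elsewhere. Throughout, $1\le k\le d\le n/3$, $\delta\in(0,1)$ and $Q=\sum_{r\le d}\binom nr$. We write $\mathrm{poly}$ for a quantity at most $c\,(nN/\delta)^{Cd}$, where $C$ is absolute and $c$ depends only on $d$.

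### 3.1 Parity

**Definition 3.1 (Data).** Fix a secret set $S\subset[n]$ of size $k$. Draw $x$ uniformly from $\{\pm1\}^n$, and put $y=\chi_S(x)$, $x'=(x,y)$ and $S'=S\cup\{n+1\}$. The dataset consists of $N$ independent copies $x'_1,\dots,x'_N$.

### 3.2 Two-Layer Network

For $z\in\{-1,0,1\}^{n+1}$, let $\mathbf e(z)=\sum_l \mathbf e_{l,z_l}\in\mathbb R^{3(n+1)}$ be the sum of the one-hot embeddings of its tokens.

**Definition 3.2 (Network).** The logit at position $j$ is
$$
f_j(z)=D^{-1/2}\sum_{a=1}^D v_{ja}\,\langle w_a,\mathbf e(z)\rangle^k .
$$
At initialization the $w_a$ are independent standard Gaussian vectors and $v=0$.

This is the reduced model of Huang and Mirzasoleiman with a power activation and one change: each position has its own readout. A shared output could not be confident about one masked bit and neutral about another.

### 3.3 Masked Diffusion Loss

**Definition 3.3 (Objective).** Draw $t$ uniformly from the *window* $[t_0,t_1]$ and mask each token independently with probability $t$. Sum the losses at the masked positions with weight $1/t$. Averaging over masks and over the dataset gives $\mathcal L=\sum_{j=1}^{n+1}L_j(f_j)$, where
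$$
L_j(f)=\frac1N\sum_{i=1}^N\sum_{U\subseteq[n+1]\setminus\{j\}}\pi(U)\,\ell\big(x'_{ij}f(x'_i|_U)\big),
\qquad
\pi(U)=\mathbb E_t\big[(1-t)^{|U|}t^{\,n-|U|}\big].
$$

The weight $1/t$ cancels the probability that $j$ is masked, so $\pi$ is a probability distribution. Unless stated otherwise, $\ell(u)=\ln(1+e^{-u})$ is the cross-entropy. The squared loss is $\ell(u)=(1-u)^2/2$.

Let $\omega=\min_{|U|\le d}\pi(U)$. We exclude $t\equiv0$ and $t\equiv1$, so $\omega>0$. A window is *anchored* if $t_1=1$ and $t_0\le1-1/n$, as for the standard choice $[0,1]$. In that case
$$
\omega\ge\int_0^{1/n}s^d(1-1/n)^n\,ds\ge\frac1{4(d+1)n^{d+1}}. \tag{1}
$$

### 3.4 Evaluation

At test time only the label is masked. We write $L=L_{n+1}$ and $f=f_{n+1}$, and omit the masked label from the argument of $f$. The test error is $\operatorname{err}(f)=\Pr_x[yf(x)\le0]$. We call $f$ *exact* if $\operatorname{err}(f)=0$, that is, if it is correct on all $2^n$ inputs.

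## 4 Understanding Masked Diffusion on a Finite Dataset

We first pass from network weights to coefficients. We then decompose the empirical loss and apply the decomposition to training.

### 4.1 Structure Reduction

**Definition 4.1 (Dictionaries).** We consider logits $f_\theta=\sum_{\phi\in\Phi}\theta_\phi\phi$ for two choices of $\Phi$.

- The *pattern dictionary* consists of the features $\mathbb 1\{z_T=a\}$ with $|T|\le d$ and $a\in\{\pm1\}^T$.
- The *multilinear dictionary* consists of the features $\chi_T(z)$ with $|T|\le k$. Here we set $d=k$.

We call $T$ the support of the feature.

Since $\mathbb 1\{z_l=0\}=1-\mathbb 1\{z_l=1\}-\mathbb 1\{z_l=-1\}$, the pattern features span all polynomials of degree at most $d$ in $\mathbf e(z)$. The coefficients are unique, by Möbius inversion:
$$
\theta_{T,a}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(a|_{T'}). \tag{2}
$$
With $d=k$ this covers Definition 3.2 for every width and all weights.

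In both dictionaries, features take values in $\{0,\pm1\}$. At the input $x|_U$, exactly one feature is nonzero for each support $T\subseteq U$, and all others vanish. In particular $|f_\theta|\le Q\|\theta\|_\infty$.

### 4.2 Signal and Noise Regimes

For the label position, a visible set $U$ is in the *signal regime* if $U\supseteq S$ and in the *noise regime* otherwise. Let $\bar\ell(u)=(\ell(u)+\ell(-u))/2$. This is $(1+u^2)/2$ for the squared loss and $\ln(2\cosh(u/2))$ for cross-entropy. Let $L^{\le r}$ be the part of $L$ with $|U|\le r$.

**Proposition 4.2 (Decomposition for Arbitrary Models).** Let $\gamma\in(0,1)$ and $N\ge3\cdot2^{r+1}\gamma^{-2}\ln(4(2n+1)^r/\delta)$. With probability at least $1-\delta$, for every function $f$ and every loss $\ell\ge0$, the value $L^{\le r}(f)$ is within a factor $1\pm\gamma$ of
$$
\sum_{|U|\le r,\ U\supseteq S}\pi(U)\,\mathbb E_x\,\ell\big(yf(x|_U)\big)+\sum_{|U|\le r,\ U\not\supseteq S}\pi(U)\,\mathbb E_x\,\bar\ell\big(f(x|_U)\big).
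$$

The proof is in Appendix A. Taking $r=n$ and $N\to\infty$ gives the per-position form of the decomposition of Huang and Mirzasoleiman.

Their theorem is stated for a finite dataset. Its proof, however, uses that an unidentifiable bit has conditional mean zero, which is a property of the population. If $|U|\ge\log_2N+s$, then with probability at least $1-2^{-s}$ no other sequence agrees with $x_i$ on $U$. The loss at $x_i|_U$ is then proportional to $\ell(y_if)$ instead of $\bar\ell(f)$. Thus the output penalty is present only on heavily masked inputs. We show next that these inputs control the whole model.

### 4.3 Effective Loss and Its Landscape

A feature is a *signal feature* if its support contains $S$, and a *core feature* if its support equals $S$. All remaining features are *spurious*. For the analysis, we multiply each signal pattern feature by $\chi_S(a)$. Every signal feature then satisfies $y\,\phi(x|_U)\ge0$.

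**Definition 4.3 (Refutation).** A spurious feature $\phi$ is *refuted* if $y_i\phi(x_i)$ takes both values $+1$ and $-1$ on the dataset. Let $\mathcal E$ be the event that all spurious features are refuted.

**Theorem 4.4 (Finite-Sample Effective Loss Decomposition).** For either dictionary, put
$$
\lambda=\frac{\omega}{2^d\,d!\,N},\qquad H=\frac Q\lambda .
$$
The empirical loss is $L(\theta)=L_{\rm sig}(\theta)+R(\theta_{\rm sp})$, where the two terms collect the two regimes and $R$ depends only on the spurious coefficients.

1. If $\mathcal E$ holds, then for all $\theta$,
$$
\lambda\|\theta_{\rm sp}\|_\infty\le R(\theta_{\rm sp})\le\ln2+Q\|\theta_{\rm sp}\|_\infty. \tag{3}
$$
2. If $\mathcal E$ holds and $d=k$, then every $\theta$ with $L(\theta)\le\inf L+e^{-3H}$ is exact.
3. If $\mathcal E$ fails, then $R$ is bounded along a ray. Moreover, for every $\varepsilon>0$, some $\theta$ with $L(\theta)\le\inf L+\varepsilon$ has error at least $2^{-d-1}$.

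The proof is in Appendix B. Part 2 assumes nothing about the optimizer, the parameterization or the size of the weights. It remains to determine when $\mathcal E$ holds.

**Theorem 4.5 (Sharp Sample Thresholds).**

1. For the pattern dictionary, $\Pr(\mathcal E)\ge1-2(2n+1)^de^{-N/2^{d+1}}$. Fix $d$ and $\gamma\in(0,1)$, and let
$$
N^*=\frac{2d\ln n}{-\ln(1-2^{-d})}.
$$
As $n\to\infty$, we have $\Pr(\mathcal E)\to1$ if $N\ge(1+\gamma)N^*$, and $\Pr(\mathcal E)\to0$ if $N\le(1-\gamma)N^*$.
2. For the multilinear dictionary, $1-\mu\le\Pr(\mathcal E)\le1/\mu$, where $\mu=(Q-1)2^{1-N}$. In particular, $\Pr(\mathcal E)\ge1-\delta$ whenever
$$
N\ge\log_2\binom nk+2+\log_2\frac1\delta .
$$
For uniformly random $S$, no learner is exact with probability greater than $2^N/\binom nk$.

The proof is in Appendix C. For multilinear models, minimizing the MD loss is therefore sample-optimal up to an additive constant, for every $k\le n/3$.

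### 4.4 Training Dynamics

**Theorem 4.6 (Exact Generalization without Weight Decay).** Train the network of Definition 3.2 on the full objective $\mathcal L$ with an anchored window, and set $d=k$. Suppose that
$$
N\ge2^{k+1}\ln\big(2(2n+3)^{k+1}/\delta\big).
$$
There is $D_0=\mathrm{poly}$ such that, for every width $D\ge D_0$, the following hold with probability at least $1-\delta$.

1. Under gradient flow on both layers, or on the readout alone, the network is exact at all times $\tau\ge\tau_0$, where $\tau_0\le e^{\mathrm{poly}}$.
2. Under the trust-region Newton steps (6) on the readout, it is exact from step $\mathrm{poly}\cdot(\ln D)^{k/2}$ onward.

The proof is in Appendix D. The next result shows that the gain is due to the objective.

**Theorem 4.7 (Other Objectives Need Polynomially Many Samples).** Take the same network and initialization, any width, and any fixed time $\tau$.

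1. After gradient flow on both layers for the supervised loss $\frac1N\sum_i\ell(y_if(x_i))$,
$$
\mathbb E\operatorname{err}(f)\ge\frac12-\sqrt{\frac{N\ln(n+1)}{2\lfloor n/k\rfloor}} .
$$
2. Let $S$ be uniformly random. Train the readout alone by gradient flow, either on the supervised loss or on the squared MD loss with any window. Then $\operatorname{err}(f)\ge9^{-k}/16$ with probability at least $1-4\cdot9^kN/\binom nk$.

The proof, in Appendix E, adapts the invariance and dimension arguments cited in Section 2. The squared loss and cross-entropy have the same two-regime structure in the population. For a trained readout, their sample complexities are nevertheless $\Omega(n^k)$ and $O(\log n)$.

## 5 Mask Sampling with a Finite Budget

So far the loss has averaged over all masks. We now draw $B$ independent visible sets from $\pi$ for each sequence and position, and average over these. We call the result the *sampled loss*.

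### 5.1 Locating the Useful Window

**Theorem 5.1 (The Window Must Reach $t=1$).** Let $d=k$.

1. If $B\ge8\omega^{-1}\ln((n+1)NQ/\delta)$, then with probability at least $1-\delta$ over the masks, Theorems 4.4 and 4.6 hold for the sampled loss with $\omega/2$ in place of $\omega$. For an anchored window this budget is $\mathrm{poly}$.
2. If $t_1<1$, then with probability at least
$$
1-NB\exp\Big(k-\frac{(1-t_1)(n-k)}{4eN^{1/k}}\Big)
$$
there is a multilinear $f$ of degree $k$ with $\operatorname{err}(f)\ge1/2$ such that the sampled label loss of $cf$ tends to $0$ as $c\to\infty$.

The proof is in Appendix F. For fixed $t_1<1$ and polynomial $B$, the loss thus fails to enforce generalization until $N=\Omega((n/\log n)^k)$. This applies to the signal-optimal rate $t=1/(k+1)$ of Huang and Mirzasoleiman. It does not conflict with their experiments, since it concerns worst-case near-minimizers at large $n$.

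### 5.2 Polynomial-Time Training with Adam

Each pattern feature is a ReLU unit:
$$
\mathbb 1\{z_T=a\}=\operatorname{ReLU}\Big(\Big\langle\sum_{l\in T}\mathbf e_{l,a_l}-(|T|-1)\mathbf e_{n+1,0},\ \mathbf e(z)\Big\rangle\Big).
$$
We train the label readout of this layer by Adam (Kingma and Ba, 2015), starting from $\theta_0=0$. We use step size $\eta$, parameters $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$, and stability constant zero (with $0/0=0$). Each step draws $B$ fresh masks per sequence. Only an upper bound $d\ge k$ has to be known.

**Theorem 5.2 (Adam).** Suppose that $\mathcal E$ holds. Put $A=(1-\beta_2)^{-1/2}$ and $\zeta=\lambda/(8A|\Phi|)$, and take
$$
\eta\le\frac{\lambda}{20A^4|\Phi|^2},\qquad B\ge\frac2{\zeta^2}\ln\frac{s_{\max}(2|\Phi|+N)}\delta .
$$
With probability at least $1-\delta$, every iterate $\theta_s$ with $CA^5H^2/\eta\le s\le s_{\max}$ is exact, where $C$ is an absolute constant.

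The proof is in Appendix G. By (1) and Theorem 4.5, for fixed $d,\beta_2,\delta$ and an anchored window, this takes $O(\log n)$ sequences and $n^{O(d)}$ arithmetic operations.

## 6 Conclusion and Limitation

For models of bounded degree, the noise regime of the empirical MD loss is a coercive penalty on the spurious coefficients. It becomes so at a sharp logarithmic sample size, and it then forces exact generalization without explicit regularization.

The results have several limits. They use noiseless labels, position-specific readouts and logits of bounded degree, so they do not cover softmax Transformers. The dense network requires $k$ to be known, and both networks have width $n^{O(d)}$. Our time bound for plain gradient flow is exponential. We therefore show how few samples are needed for generalization, but we do not show that the grokking delay disappears.

## A Proof of Proposition 4.2

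Both expressions are nonnegative combinations of the values $\ell(bf(a))$, where $b=\pm1$ and $a$ is a pattern on a set $U$ with $|U|\le r$. In $L^{\le r}$, the coefficient is $\pi(U)$ times the empirical frequency of the event $\{x_U=a,\ y=b\}$. In the displayed expression, it is $\pi(U)$ times the probability of that event. Here we use that $y$ is uniform and independent of $x_U$ when $U\not\supseteq S$.

Each probability is either zero, in which case so is the frequency, or at least $2^{-r-1}$. By the multiplicative Chernoff bound, a frequency has relative error above $\gamma$ with probability at most $2\exp(-\gamma^2N2^{-r-1}/3)$. A union bound over the at most $2(2n+1)^r$ events finishes the proof. ∎

## B Proof of Theorem 4.4

Signal features vanish unless $S$ is visible, so $R$ depends only on $\theta_{\rm sp}$.

**Part 1.** The upper bound follows from $\ell(u)\le\ln2+|u|$.

For the lower bound, put $\Gamma=NR(\theta_{\rm sp})/\omega$. Every pair $(i,T)$ with $|T|\le d$ and $T\not\supseteq S$ has weight at least $\omega/N$ in $R$. Since $\ell(u)\ge\max(0,-u)$, each such pair satisfies
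$$
-y_if_\theta(x_i|_T)\le\Gamma .
$$

Let $b_r$ be the largest absolute value of a spurious coefficient whose support has size $r$. Take a spurious $\phi$ with support $T$ of size $r$. It is refuted, so some $i$ has $y_i\theta_\phi\phi(x_i)=-|\theta_\phi|$. At $x_i|_T$, the other nonzero features correspond to the proper subsets of $T$, and all of them are spurious. Hence
$$
b_r\le\Gamma+\sum_{s<r}\binom rs b_s .
$$
This gives $b_0\le\Gamma$ and $b_1\le2\Gamma$. For $r\ge2$, induction gives $b_r\le2^rr!\,\Gamma$, because
$$
1+\sum_{s<r}\binom rs2^ss!\le1+(\sqrt e-1)\,2^rr!\le2^rr!.
$$
Thus $\|\theta_{\rm sp}\|_\infty\le2^dd!\,\Gamma=R/\lambda$.

**Part 2.** We first note that, on $\mathcal E$, each core feature is nonzero on some training input. This is clear in the multilinear case. For a pattern $a$ on $S$, delete one coordinate $l$. The shorter pattern is spurious, so it occurs with both labels, and therefore with both values of $x_l$.

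By (3), $R$ attains its minimum, which is at most $R(0)\le\ln2$. Sending the core coefficients to $+\infty$ sends $L_{\rm sig}$ to zero. Hence $\inf L=\min R$.

Suppose that $L(\theta)\le\inf L+e^{-3H}$. Then $R(\theta_{\rm sp})\le1$ and $L_{\rm sig}(\theta)\le e^{-3H}$. By (3), the spurious part of $f_\theta$ is at most $H$ in absolute value at every input.

Assume that some core feature has $\theta_\phi\le H$, and pick $i$ with $\phi(x_i)\ne0$. Then $y_if_\theta(x_i|_S)\le2H$. Using $\omega/N\ge2\lambda$ and $\lambda\ge1/H>e^{-H}$, we get
$$
L_{\rm sig}(\theta)\ge\frac\omega N\,\ell(2H)\ge\lambda e^{-2H}>e^{-3H},
$$
a contradiction. So every core coefficient exceeds $H$. Each test input activates exactly one core feature $\phi$, and $yf_\theta(x)\ge\theta_\phi-H>0$.

**Part 3.** Let $\phi$ be spurious and not refuted. Choose $\sigma=\pm1$ with $\sigma y_i\phi(x_i)\ge0$ for all $i$. Adding $c\sigma\phi$ with $c>0$ lowers no training margin under any mask, so it increases neither $R$ nor $L$.

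Start from any $\varepsilon$-minimizer and take $c$ large. The prediction is then $\sigma\phi(x)$ wherever $\phi(x)\ne0$, an event of probability at least $2^{-d}$. Since $y$ is independent of $\phi(x)$, the error is at least $2^{-d-1}$. ∎

## C Proof of Theorem 4.5

**Part 1.** A spurious pattern together with a prescribed label has probability at least $2^{-d-1}$. There are at most $2(2n+1)^d$ such pairs, which gives the first bound. Put $p=2^{-d}$.

*Above the threshold.* With probability tending to one, each value of $x_S$ occurs $(1+o(1))N2^{-k}$ times. Condition on the secret columns of the dataset, and assume that this holds.

Fix a label and a spurious pattern with $s$ coordinates in $S$ and $r\le d-s$ coordinates outside $S$. The number of sequences that match the label and the $s$ secret coordinates is
$$
m\ge(1-o(1))N2^{-s-1}\ge(1-o(1))N2^{r-d-1}.
$$
If $r=0$, the pair occurs. Otherwise it is absent with probability $(1-2^{-r})^m$. Since $-\ln(1-u)/u$ is increasing and $2^{-r}\ge p$, this probability is at most
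$$
(1-p)^{(1-o(1))N/2}\le n^{-(1+\gamma-o(1))d}.
$$
A union bound over the $O(n^d)$ pairs gives $\Pr(\mathcal E)\to1$.

*Below the threshold.* Condition on the secret columns. Some label occurs in $m\le N/2$ sequences, and $(1-p)^{-m}\le n^{(1-\gamma)d}$. Let $Z$ count the $d$-sets $T\subseteq[n]\setminus S$ on which none of these $m$ sequences is all ones.

For two sets sharing $s$ coordinates, the probability that both are counted, divided by the product of the two individual probabilities, is $\kappa_s^m$, where
$$
\kappa_s=\frac{1-2p+2^sp^2}{(1-p)^2}.
$$
The function $s\mapsto\ln\kappa_s$ is convex, with $\kappa_0=1$ and $\kappa_d=(1-p)^{-1}$. Hence $\kappa_s^m\le n^{(1-\gamma)s}$. A fraction $O(n^{-s})$ of all pairs of sets share $s$ coordinates, so $\mathbb EZ^2/(\mathbb EZ)^2\le1+O(n^{-\gamma})$. Therefore $Z>0$ with probability tending to one, and then $\mathcal E$ fails.

**Part 2.** For $T\ne S$, the feature $\chi_T$ is not refuted exactly when $\chi_{T\triangle S}(x_i)$ is constant in $i$. This has probability $2^{1-N}$. Distinct nonconstant characters are pairwise independent, so these $Q-1$ events are pairwise independent. The number that occur has mean $\mu$ and variance at most $\mu$. The inequalities of Markov and Chebyshev give the two bounds. The stated sample size follows from $Q\le2\binom nk$, which holds for $k\le n/3$.

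Finally, fix the inputs and the randomness of a learner. It has at most $2^N$ possible outputs, and each is exact for at most one $S$. ∎

## D Proof of Theorem 4.6

We use the pattern dictionary with $d=k$. By (1), $H=\mathrm{poly}$. Put $\varepsilon=e^{-3H}$.

**Step 1: the decomposition at every position.** The sequence $x'$ is uniform on every set of at most $k+1$ positions other than $S'$. There are at most $(2n+3)^{k+1}$ patterns on such sets. With probability at least $1-\delta/2$, all of them occur in the data. We assume this from now on.

A position $j\in S'$ is the parity of $S'\setminus\{j\}$, so Theorem 4.4 applies to $L_j$, and its event $\mathcal E$ holds. Write $R_j$ for its noise term. For $j\notin S'$, declare all features spurious and put $R_j=L_j$. All of them are refuted, and the proof of (3) is unchanged.

Let $\Theta=(\theta_j)_j$ collect the coefficients of all positions. Define
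$$
\Delta=\mathcal L(\Theta)-\sum_j\min R_j,\qquad g=(g_j)_j=\nabla_\Theta\mathcal L .
$$
The gap $\Delta$ is the sum of the nonnegative gaps $L_j-\inf L_j$. By Theorem 4.4, the network is exact whenever $\Delta\le\varepsilon$.

**Step 2: a nearby comparator.** Suppose that $\mathcal L(\Theta)\le n+1$, as is the case at initialization. By (3), all spurious coefficients are at most $(n+1)/\lambda$ in absolute value. For a core feature, the training input used in Appendix B gives
$$
\frac\omega N\,\ell\big(\theta_\phi+(n+1)H\big)\le n+1,
\qquad\text{so}\qquad\theta_\phi\ge-2(n+1)H .
$$

Define $\Theta^\circ$ by two changes:

- Replace each spurious block by a minimizer of $R_j$. Its entries are at most $1/\lambda$ in absolute value.
- Replace each core coefficient by $\max\{\theta_\phi,\ H+\ln(2(n+1)/\varepsilon)\}$.

Every margin in the signal regime is then at least $\ln(2(n+1)/\varepsilon)$. Hence $\Delta(\Theta^\circ)\le\varepsilon/2$. Each coordinate has changed by at most $\mathrm{poly}$, so $\|\Theta-\Theta^\circ\|_2\le\rho$ for some $1\le\rho\le\mathrm{poly}$ independent of $\Theta$. Since $\mathcal L$ is convex in $\Theta$,
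$$
\|g\|_2\ge\frac\Delta{2\rho}\qquad\text{whenever }\Delta\ge\varepsilon\text{ and }\mathcal L\le n+1. \tag{4}
$$

**Step 3: the initial kernel.** Let $c_j(w)$ be the coefficient vector of $z\mapsto\langle w,\mathbf e(z)\rangle^k$ on inputs with position $j$ masked. Then $\theta_j=D^{-1/2}\sum_av_{ja}c_j(w_a)$. Put
$$
K_j=\frac1D\sum_ac_j(w_a)c_j(w_a)^\top .
$$

We claim that $\mathbb EK_j\succeq I$. Let $\mathcal C$ map a symmetric $k$-tensor $M$ to the coefficient vector of $z\mapsto\langle M,\mathbf e(z)^{\otimes k}\rangle$, so that $c_j(w)=\mathcal C(w^{\otimes k})$. For the feature $\phi$ given by $(T,a)$, let $M_\phi$ be the symmetrization of
$$
\bigotimes_{l\in T}\mathbf e_{l,a_l}\otimes\mathbf e_{j,0}^{\otimes(k-|T|)},
$$
multiplied by the sign attached to $\phi$ in Section 4.3 if $\phi$ is a signal feature. Because $j$ is masked, $\mathcal CM_\phi$ is the unit vector of $\phi$.

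The tensors $M_\phi$ are orthogonal and have norm at most one. For any $u$, Bessel's inequality gives
$$
\|u\|^2=\sum_\phi\langle\mathcal C^*u,M_\phi\rangle^2\le\|\mathcal C^*u\|^2 .
$$
For symmetric $M$, the degree-$k$ Hermite component of $\langle M,w^{\otimes k}\rangle$ has second moment $k!\|M\|^2$. Therefore $\mathbb E\langle u,c_j(w)\rangle^2\ge\|\mathcal C^*u\|^2\ge\|u\|^2$, which proves the claim.

By (2), both $\|c_j(w)\|$ and $\|\nabla c_j(w)\|_{\rm op}$ are at most $\mathrm{poly}\cdot(1+\|w\|)^k$. In particular $\mathbb E\|K_j-\mathbb EK_j\|_F^2\le\mathrm{poly}/D$. For $D\ge\mathrm{poly}$, Markov's inequality and Gaussian concentration show that, with probability at least $1-\delta/2$,
$$
K_j\succeq\tfrac34I\ \text{ for all }j,\qquad
\max_a\|w_a\|\le\sqrt{3(n+1)}+\sqrt{2\ln(4D/\delta)} .
$$
On this event there is $1\le G\le\mathrm{poly}\cdot(\ln D)^{k/2}$ that bounds $\|c_j\|$ and $\|\nabla c_j\|_{\rm op}$ within distance one of every initial $w_a$.

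**Step 4: gradient flow.** The flow exists for all times, since the parameters move at most $\sqrt{\tau\mathcal L(0)}$ by time $\tau$. Let $\tau_0$ be the first time at which either $\Delta\le\varepsilon$ or some $w_a$ has moved a distance $1/(8G^2)$.

Before $\tau_0$, each $K_j$ has changed by at most $1/4$ in operator norm, so $K_j\succeq I/2$. Keeping only the readout's contribution to the decrease of the loss, and using (4),
$$
-\dot\Delta\ \ge\ \sum_jg_j^\top K_jg_j\ \ge\ \tfrac12\|g\|^2\ \ge\ \frac{\Delta\,\|g\|}{4\rho}. \tag{5}
$$
In particular $-\dot\Delta\ge\varepsilon^2/(8\rho^2)$, so $\tau_0\le8(n+1)\rho^2/\varepsilon^2$. Dividing (5) by $\Delta$ and integrating gives
$$
\int_0^{\tau_0}\|g\|\,d\tau\le\Lambda:=4\rho\ln\frac{n+1}\varepsilon=\mathrm{poly}.
$$
So the accumulated gradient is polynomial, even though $\tau_0$ may be exponential.

Write $v_a=(v_{ja})_j$. The chain rule gives
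$$
\|\dot v_a\|\le\frac{G\|g\|}{\sqrt D},\qquad\|\dot w_a\|\le\frac{G\|v_a\|\,\|g\|}{\sqrt D}.
$$
Up to time $\tau_0$ we therefore have $\|v_a\|\le G\Lambda/\sqrt D$, and $w_a$ moves at most $G^2\Lambda^2/D$. This is less than $1/(8G^2)$ when $D>8G^4\Lambda^2$, which holds for all $D\ge D_0=\mathrm{poly}$. Hence $\Delta(\tau_0)\le\varepsilon$.

After $\tau_0$ the loss cannot increase, and the network has degree at most $k$ wherever its weights go. It therefore remains exact. The same argument applies when the $w_a$ are frozen.

**Step 5: Newton steps.** Freeze the $w_a$ and put $J=1+\max_a(\sqrt{n+1}\,\|w_a\|)^k$. With derivatives taken in $v$, the update is
$$
v\leftarrow v+h,\qquad h\in\arg\min_{\|h\|\le1/J}\ \big\{\langle\nabla\mathcal L,h\rangle+h^\top\nabla^2\mathcal L\,h\big\}. \tag{6}
$$
A step of norm at most $1/J$ changes each logit by at most one. Since $|\ell'''|\le\ell''$, Taylor's formula gives, for all such steps,
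$$
\tfrac13h^\top\nabla^2\mathcal L\,h\le\mathcal L(v+h)-\mathcal L(v)-\langle\nabla\mathcal L,h\rangle\le h^\top\nabla^2\mathcal L\,h. \tag{7}
$$
In particular, (6) never increases the loss.

Suppose that $\Delta\ge\varepsilon$. Since $K_j\succeq I/2$, some readout change $p^\circ$ of norm at most $2\rho$ leads to $\Theta^\circ$. Put $p=p^\circ/(2\rho J)$. Convexity and the left side of (7) give
$$
\langle\nabla\mathcal L,p\rangle+\tfrac13p^\top\nabla^2\mathcal L\,p\le-\frac\Delta{4\rho J}.
$$
The objective in (6) at $h=p/3$ is one third of the left side. By the right side of (7), the step multiplies $\Delta$ by at most $1-1/(12\rho J)$. Thus $\Delta\le\varepsilon$ after $\lceil12\rho J\ln((n+1)/\varepsilon)\rceil$ steps. ∎

## E Proof of Theorem 4.7

Let $X$ be the $N\times n$ matrix of training inputs.

**Part 1.** With the label masked, $\langle\mathbf e(x),\mathbf e(\bar x)\rangle=1+(n+\langle x,\bar x\rangle)/2$. If $Xx=X\bar x$, the reflection that exchanges $\mathbf e(x)$ and $\mathbf e(\bar x)$ therefore fixes every $\mathbf e(x_i)$. Applying it to all the $w_a$ preserves the initial law and commutes with supervised gradient flow. Hence, for a fresh input $x$, the law of $f(x)$ given $(X,x)$ depends only on $(X,Xx)$.

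Take $\lfloor n/k\rfloor$ disjoint $k$-sets $T$, one of which is $S$. The blocks $x_T$ are independent, and each entry of $Xx$ takes at most $n+1$ values. Thus
$$
\sum_TI(x_T;Xx\mid X)\le I(x;Xx\mid X)\le N\ln(n+1).
$$
The summands are equal by permutation symmetry. By data processing, $I(y;f(x))\le N\ln(n+1)/\lfloor n/k\rfloor$. If $y$ and $f(x)$ were independent, the error would be at least $1/2$. Pinsker's inequality gives the claim.

**Part 2.** Condition on $X$ and the $w_a$, which are independent of $S$. Under supervised training, the readout stays in the span of the $N$ hidden-layer vectors of the training inputs.

Under the squared MD loss, the label readout obeys $\dot v=-\Sigma v+\sum_iy_iq_i$. Here $\Sigma$ and the $q_i$ do not depend on the labels, because the label is masked in $L_{n+1}$. So $v(\tau)$ is linear in $(y_1,\dots,y_N)$.

In both cases $f$, viewed on $\{\pm1\}^n$, lies in a space of dimension at most $N$ that does not depend on $S$. Let $P$ be the orthogonal projection onto this space. The characters are orthonormal, so $\sum_S\|P\chi_S\|_2^2\le N$. By Markov's inequality, $\|P\chi_S\|_2\le3^{-k}/2$ with the stated probability. In that case $\mathbb E[yf]\le3^{-k}\|f\|_2/2$.

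Every polynomial of degree at most $k$ on the cube satisfies $\|f\|_2\le3^k\|f\|_1$ (O'Donnell, 2014, Theorem 9.22). Therefore
$$
\tfrac12\,3^{-k}\|f\|_2\le\mathbb E|f|-\mathbb E[yf]=2\,\mathbb E\big[|f|\,\mathbb 1\{yf\le0\}\big]\le2\|f\|_2\sqrt{\operatorname{err}(f)} .
$$
This proves the claim if $f\ne0$. If $f=0$, the error is one. ∎

## F Proof of Theorem 5.1

**Part 1.** For a given sequence and position, a given set with $|U|\le k$ is drawn fewer than $B\omega/2$ times with probability at most $e^{-B\omega/8}$. Take a union bound over the $(n+1)NQ$ choices. Appendices B and D use only two properties of the weights: they sum to one at each position, and every pair $(i,U)$ with $|U|\le k$ has weight at least $\omega/N$. Both now hold with $\omega/2$.

**Part 2.** Let
$$
f(z)=\sum_{l=1}^Ny_l\sum_{T\subseteq[n]\setminus S,\ |T|=k}\chi_T(x_l)\,\chi_T(z).
$$
This function ignores the secret bits, so $\operatorname{err}(f)\ge1/2$. It suffices to show that all its sampled margins are positive.

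Fix a sampled pair $(i,U)$ and put $u=|U\setminus S|$. Condition on $U$, on $x_i$ and on the labels. Then $y_if(x_i|_U)=\binom uk+Z$, where $Z$ has degree $k$ in independent signs and $\mathbb EZ^2=(N-1)\binom uk$.

For such a polynomial, $\Pr(|Z|\ge b\|Z\|_2)\le\exp(-kb^{2/k}/(2e))$ whenever $b\ge(2e)^{k/2}$ (O'Donnell, 2014, Theorem 9.23). With an extra factor $e^k$, this holds for all $b>0$. For $u\ge k$, take $b^2=\binom uk/N\ge(u/k)^k/N$. With $\alpha=1/(2eN^{1/k})$, we obtain
$$
\Pr\big(y_if(x_i|_U)\le0\mid U\big)\le e^{k-\alpha u}.
$$
This bound is trivial if $u<k$ or $N=1$.

Given $t$, the variable $u$ is $\mathrm{Bin}(n-k,1-t)$. Since $1-e^{-\alpha}\ge\alpha/2$, we have $\mathbb Ee^{-\alpha u}\le\exp(-(1-t_1)(n-k)\alpha/2)$. A union bound over the $NB$ sampled pairs completes the proof. ∎

## G Proof of Theorem 5.2

Adam commutes with sign changes of coordinates, so we may use the sign convention of Section 4.3. Let $g_s=\nabla L(\theta_{s-1})$, and let $\hat g_s$ be its sampled version. The update is $\theta_s=\theta_{s-1}-\eta u_s$, where, coordinatewise,
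$$
u_s=\frac{m_s}{\sqrt{\nu_s}},\qquad m_s=\sum_{r=1}^sa_r\hat g_r,\qquad\nu_s=\sum_{r=1}^sb_r\hat g_r^2 .
$$
Here $a_r\propto\beta_1^{s-r}$ and $b_r\propto\beta_2^{s-r}$ are probability weights.

Apply Hoeffding's inequality conditionally on the past. With probability at least $1-\delta$, the following hold at every step $s\le s_{\max}$:

- $\|\hat g_s-g_s\|_\infty\le\zeta$;
- for each sequence, the visible set $S$ is drawn at least $B\omega/2$ times.

We work on this event.

**Step 1: descent.** We have $a_r/b_r\le A^2$, so Cauchy–Schwarz gives $\|u_s\|_\infty\le A$. Each step therefore changes every logit by at most $\eta AQ$, and
$$
\|\hat g_r-g_s\|_\infty\le\zeta+\eta AQ(s-r).
$$
Under either set of weights, the lag $s-r$ is a truncated geometric variable with second moment at most $2A^4$. Put $\xi=\zeta+2\eta A^3Q$. The triangle inequality in the weighted norms gives, coordinatewise,
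$$
|m_s-g_s|\le\xi,\qquad\big|\sqrt{\nu_s}-|g_s|\big|\le\xi .
$$
Since $|g_s|u_s=m_s+(|g_s|-\sqrt{\nu_s})u_s$, each coordinate satisfies $g_su_s\ge|g_s|-2A\xi$. Using $\ell''\le1/4$ and our choices of $\zeta$ and $\eta$,
$$
L(\theta_s)-L(\theta_{s-1})\le-\eta\|g_s\|_1+2\eta A\xi|\Phi|+\tfrac18(\eta AQ)^2\le-\eta\big(\|g_s\|_1-\lambda/2\big). \tag{8}
$$

**Step 2: the spurious part stays bounded.** In a signal coordinate, every sampled gradient is nonpositive. The signal coefficients are therefore nonnegative and nondecreasing. Deleting the spurious part of an iterate thus leaves a model with loss at most $\ln2$. By convexity and (3), each iterate $\theta$ satisfies
$$
L(\theta)-\ln2\le\|\nabla L(\theta)\|_1\|\theta_{\rm sp}\|_\infty\le\|\nabla L(\theta)\|_1\,L(\theta)/\lambda .
$$
If $L(\theta)\ge2\ln2$, then $\|\nabla L(\theta)\|_1\ge\lambda/2$, and by (8) the next step does not increase the loss. Otherwise the next step increases it by at most $\eta\lambda/2\le1/2$. Hence $L\le2$ throughout, and the spurious part of the logit is at most $2H$ in absolute value.

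**Step 3: the core coefficients grow.** Fix a core coordinate $\phi$, and consider the steps at which $\theta_\phi\le2H$. Choose $i$ with $\phi(x_i)\ne0$, as in Appendix B. The margin at $x_i|_S$ is at most $4H$. All contributions to this coordinate have the same sign, so
$$
|\hat g_s|\ge\frac\omega{2N}\,|\ell'(4H)|\ge e^{-6H}.
$$

Let $V_0=0$ and $V_s=\beta_2V_{s-1}+(1-\beta_2)\hat g_s^2$. Then $V_s\le1$, $\nu_s\le A^2V_s$ and $|m_s|\ge A^{-2}|\hat g_s|$. Call step $s$ *good* if $\hat g_s^2\ge V_{s-1}/2$.

- At a good step, $V_s\le2\hat g_s^2$, so $\theta_\phi$ grows by at least $\eta/(\sqrt2A^3)$.
- At any other step, $V_{s-1}>e^{-12H}$ and $V_s\le(1-1/(2A^2))V_{s-1}$. At most $1+24A^2H$ such steps can occur in a row.

It follows that $\theta_\phi>2H$ after $CA^5H^2/\eta$ steps, and by monotonicity it stays above $2H$.

This holds for every core feature. At any test input, the active core feature then contributes more than $2H$ to the margin. The other signal features contribute nonnegatively, and the spurious part contributes at least $-2H$. The iterate is exact. ∎
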